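# Polynomial-factor inapproximability of the two-stage stochastic Steiner tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the two-stage stochastic Steiner tree problem with explicitly listed scenarios and scenario-dependent edge costs. For every fixed $\varepsilon>0$, it is NP-hard to approximate its optimal value within a factor $n^{1/9-\varepsilon}$, where $n$ is the number of nodes. Earlier lower bounds were of the form $n^{o(1)}$. The result holds on graphs of maximum degree four with the same two terminals in every scenario. It also holds on general graphs with two terminals per scenario when each edge either keeps its price or is inflated by one common, polynomially large factor. The reduction is deterministic and does not use the PCP theorem. Consequently, unless P = NP, every relaxation solvable in polynomial time has a polynomial worst-case gap, even on instances whose scenario subproblems are shortest path problems.

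**Keywords** Stochastic optimization, Steiner trees, hardness of approximation, list recovery

## 1 Introduction

In two-stage network design, some links are bought before demands and future prices are known, and the network is completed once they are revealed. The basic connectivity problem of this kind is the following.

**Definition 1 Stochastic Steiner tree problem (SSTP).** An instance consists of an undirected graph $G=(V,E)$, a root $r$, first-stage costs $c^0\in\mathbb Q_{\ge0}^E$, and a list $K$ of scenarios. Scenario $k$ specifies a probability $p^k$, costs $c^k\in\mathbb Q_{\ge0}^E$, and a terminal set $T^k\ni r$. A solution consists of edge sets $E^0$ and $E^k$, $k\in K$, such that each $E^0\cup E^k$ connects $T^k$. Its cost, to be minimized, is
$$c^0(E^0)+\sum_{k\in K}p^k c^k(E^k).$$

A sequence of increasingly strong formulations has been developed for the SSTP [2,13,20]. Leitner, Ljubić, Luipersbeck and Sinnl [13] combine theirs with dual ascent, Lagrangian relaxation and Benders decomposition, and obtain small gaps on large benchmarks. This raises the question of how close to the optimum any efficiently computed bound can be guaranteed to lie. For a single Steiner tree, a constant factor is attainable. For the SSTP, the known hardness results left room for a factor $n^{o(1)}$.

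*Our contribution* We rule out such a factor unless P = NP. For every fixed $\varepsilon>0$, approximating the SSTP within $n^{1/9-\varepsilon}$ is NP-hard on each of two classes of instances.

- The graph has maximum degree four, and $T^k=\{r,t\}$ for all $k$. Second-stage costs may be zero (Theorem 3).
- Every scenario has two terminals, first-stage costs are positive, and $c^k_e\in\{c^0_e,\kappa c^0_e\}$ for one number $1\le\kappa\le n$ (Theorem 4).

In both cases there are $n^{O(1/\varepsilon)}$ equally likely scenarios, and all costs are integers bounded by $n^2$. Since a factor $n$ is easy to achieve, the best polynomial-time ratio is $n^{\Theta(1)}$ unless P = NP. We do not determine the exponent.

The proof has two steps. First, we encode a 3-coloring as the endpoint of a short walk in an exponentially large vector space. A test follows the walk through three short fingerprints, each of which must have been bought in advance. With a small budget, only few vectors can have many of their fingerprints bought. A walk that leaves this set must cross its boundary, which is also small, and a random test is unlikely to allow that.

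Second, a test consults the same fingerprint in many places, whereas an edge occupies only one place in a graph. We represent fingerprints by groups of edges, and use shifts to make it useless to buy a small part of a group.

*Outline* Section 2 constructs and analyzes the tests. Section 3 turns them into SSTP instances. Section 4 gives consequences for formulations and decomposition methods, and Section 5 lists open questions.

*Notation* We write $n=|V|$, $[j]=\{1,\dots,j\}$, and OPT for the optimal value. For a weight function $w$, let $w(F)=\sum_{e\in F}w_e$. All random choices are uniform, and they occur only in the analysis.

### 1.1 Related works

Constant ratios are known when second-stage costs are proportional to first-stage costs [8,9]. Gupta, Hajiaghayi and Kumar [7] obtain a polylogarithmic ratio when all scenarios share one arbitrary second-stage cost function.

For scenario-dependent costs, Ravi and Sinha [16] reduce the group Steiner tree problem to the stochastic shortest path problem. The strongest earlier bound we know is the Label Cover hardness of [7], which excludes a ratio $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms. For the closely related temporal Steiner network problem, Khodaverdian et al. [11] prove hardness within $j-\varepsilon$ for every fixed number $j\ge2$ of demands. Like their construction, ours joins shared costly edges by connections that depend on the scenario.

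The NP-hardness factor of Dinur and Safra [5] for Label Cover and minimum monotone satisfying assignment is also $n^{o(1)}$. Polynomial factors for such covering problems have been derived from average-case conjectures (see [3]). Umans [19] proves a polynomial factor for monotone functions represented by general circuits, which can perform decoding that a connectivity requirement cannot directly express.

Several of our tools have earlier sources. Hashing and list recovery create gaps for parameterized problems in [14,15]. Recent reductions for lattice and coding problems recover satisfying assignments from short lists of polynomial labels [17]. The identity in Section 2.1 is a version of the square span programs of Danezis et al. [4], and Proposition 3 is a Johnson-type bound with its usual proof (see [10]). The steps specific to this article are the walk test of Theorem 1 and its realization by network edges.

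## 2 A gap from walks and fingerprints

We reduce from 3-colorability, which is NP-complete [6]. Let $\Gamma$ be a graph with $\mu\ge2$ edges. Fix $\varepsilon\in(0,1/9)$ and put
$$d=\lceil 2/\varepsilon\rceil,\qquad m=7d+2.$$
Let $b$ be the least power of three with $b\ge\max\{\mu^2,b_0\}$. Here $b_0\ge 12m$ is a constant depending only on $d$, large enough for the size estimates (1) and (7) below. In particular, $b\ge36$.

Put $Q=b^d$, and let $\mathbb F$ be the field with $Q$ elements. It contains $\mathbb F_3$. Since $Q$ is polynomial in $\mu$, the field can be constructed in deterministic polynomial time.

### 2.1 Colorings as vectors

Choose distinct elements $\omega_1,\dots,\omega_\mu\in\mathbb F$, and let $P(X)=\prod_j(X-\omega_j)$. Orient the $j$-th edge of $\Gamma$ as $(v_j,v'_j)$. For a map $\chi:V(\Gamma)\to\mathbb F_3$, let $Y_\chi\in\mathbb F[X]$ be the polynomial of degree less than $\mu$ with
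$$Y_\chi(\omega_j)=\chi(v_j)-\chi(v'_j)\qquad\forall j\in[\mu].$$
Define
$$Z=\{(Y_\chi,H):\ \chi:V(\Gamma)\to\mathbb F_3,\ H\in\mathbb F[X],\ \deg H<\mu\}.$$
This is a vector space over $\mathbb F_3$. As $\mu\le\sqrt b$, its dimension $D$ satisfies
$$D\le\mu+\mu d\log_3 b\le b. \tag{1}$$
Compute a basis $g_1,\dots,g_D$ by linear algebra. Two vectors are *adjacent* if their difference is $\pm g_i$ for some $i$. The reduction never lists $Z$ itself.

We call $(Y,H)\in Z$ a *witness* if $Y^2-1=HP$.

**Proposition 1** *A witness exists if and only if $\Gamma$ is 3-colorable. If $(Y,H)\in Z$ is not a witness, then $Y(x)^2-1=H(x)P(x)$ holds for at most $2b$ elements $x\in\mathbb F$.*

*Proof* A coloring $\chi$ is proper exactly when $Y_\chi(\omega_j)^2=1$ for all $j$, that is, when $P$ divides $Y_\chi^2-1$. The quotient then has degree less than $\mu$. For a non-witness, $Y^2-1-HP$ is a nonzero polynomial of degree less than $2\mu\le2b$. ∎

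### 2.2 The tests

For $z=(Y,H)=\sum_i z_ig_i$, let $f_z(X)=\sum_i z_iX^{i-1}$. A *key* is a pair $\alpha=(\alpha',\alpha'')\in\mathbb F^2$. Put $\Sigma_1=\mathbb F^3$ and $\Sigma_2=\Sigma_3=\mathbb F^2$. Define *fingerprints* $h_{\ell,\alpha}:Z\to\Sigma_\ell$ by
$$
\begin{aligned}
h_{1,\alpha}(z)&=\big(Y(\alpha'),\,H(\alpha'),\,f_z(\alpha'')\big),\\
h_{2,\alpha}(z)=h_{3,\alpha}(z)&=\big(f_z(\alpha'),\,f_z(\alpha'')\big).
\end{aligned}
$$
These maps are $\mathbb F_3$-linear. If $z\ne0$, then $f_z$ and at least one of $Y,H$ are nonzero polynomials of degree less than $b$. Applying this to a difference of vectors gives
$$\big|\{\alpha:h_{\ell,\alpha}(z)=h_{\ell,\alpha}(z')\}\big|\le b^2\qquad\forall z\ne z',\ \forall\ell\in[3]. \tag{2}$$

A *test* is a triple of keys $\theta=(\alpha_1,\alpha_2,\alpha_3)$. Its set of *states* is $S=\Sigma_1\times\Sigma_2\times\Sigma_3$, so $|S|=Q^7$. Let
$$\pi_\theta(z)=\big(h_{1,\alpha_1}(z),\,h_{2,\alpha_2}(z),\,h_{3,\alpha_3}(z)\big)\in S.$$
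The undirected multigraph $G_\theta$ has node set $S$. For every $s\in S$ and $i\in[D]$, it has an edge $(s,i)$ joining $s$ to $s+\pi_\theta(g_i)$. Loops are allowed.

A state $s=(s_1,s_2,s_3)$ with $s_1=(y,h,f)$ is *accepting* if $y^2-1=hP(\alpha'_1)$. Accepting states exist, and the state $0$ is not one of them.

By linearity, every walk in $Z$ starting at $0$ projects to a walk in $G_\theta$. Conversely, every walk in $G_\theta$ starting at $0$ is such a projection. To lift it, add $g_i$ when an edge $(s,i)$ is traversed forward, and subtract $g_i$ when it is traversed backward.

**Definition 2** A *record* is a triple $(\ell,\alpha,a)$, where $\ell\in[3]$, $\alpha$ is a key and $a\in\Sigma_\ell$. Let $\Lambda$ be a set of records. A state $s$ of test $\theta$ is *covered* if $(\ell,\alpha_\ell,s_\ell)\in\Lambda$ for all $\ell\in[3]$. The set $\Lambda$ *passes* $\theta$ if $G_\theta$ has a walk from $0$ to an accepting state in which every state is covered.

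**Proposition 2** *If $\Gamma$ is 3-colorable, then some set of at most $6bQ^2$ records passes every test, using walks with at most $D$ edges.*

*Proof* Write a witness as $\sum_i z_ig_i$ with $z_i\in\{0,1,-1\}$. Its distinct partial sums form a walk from $0$ with at most $D$ steps. Take the records $(\ell,\alpha,h_{\ell,\alpha}(z))$ for all $\ell$, all $\alpha$, and all $z$ on this walk. There are at most $3Q^2(D+1)\le6bQ^2$ of them. In every test, the projected walk is covered and ends in an accepting state. ∎

### 2.3 Soundness

Set
$$L=Q/b^3,\qquad \eta=Q^{-1/2},$$
and fix a set $\Lambda$ of at most $LQ^2$ records. For $z\in Z$, let
$$\rho_\ell(z)=\Pr_\alpha\big[(\ell,\alpha,h_{\ell,\alpha}(z))\in\Lambda\big].$$

**Proposition 3** *For every $U\subseteq Z$ and $\ell\in[3]$,*
$$\sum_{z\in U}\rho_\ell(z)\le L+\frac{\eta|U|}{6}.$$

*Proof* Denote the left-hand side by $x$. For $(\ell,\alpha,a)\in\Lambda$, let $N_{\alpha,a}$ be the number of $z\in U$ with $h_{\ell,\alpha}(z)=a$. Summing over these records and using (2), we have
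$$\sum N_{\alpha,a}=Q^2x,\qquad \sum N_{\alpha,a}(N_{\alpha,a}-1)\le b^2|U|^2.$$
There are at most $LQ^2$ summands. The Cauchy–Schwarz inequality therefore gives
$$Q^4x^2\le LQ^2\big(Q^2x+b^2|U|^2\big).$$
Thus $x^2\le Lx+y^2$ with $y=b\sqrt L\,|U|/Q$, which implies $x\le L+y$. Finally, $y=\eta|U|/\sqrt b\le\eta|U|/6$. ∎

**Theorem 1** *If $\Gamma$ is not 3-colorable, then every set $\Lambda$ of at most $Q^3/b^3$ records passes at most a fraction $1/b$ of the tests.*

*Proof* Call $z$ *popular* if $\rho_1(z)+\rho_2(z)+\rho_3(z)\ge\eta$, and let $U$ be the set of popular vectors. Adding the three inequalities of Proposition 3 gives $\eta|U|\le3L+\eta|U|/2$. Together with a second application of that proposition, this yields
$$|U|\le 6L/\eta,\qquad \sum_{z\in U}\rho_2(z)\le2L. \tag{3}$$
Let $\partial U$ consist of the vectors outside $U$ that are zero or adjacent to a vector of $U$. Then
$$|\partial U|\le1+2D|U|\le1+12bL/\eta.$$
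Neither $U$ nor $\partial U$ depends on the test.

Suppose that $\Lambda$ passes $\theta$, and lift the corresponding walk to $Z$. The lift either stays in $U$ or has a first vector outside $U$. Hence one of the following events occurs:

1. $\pi_\theta(z)$ is covered and accepting for some $z\in U$.
2. $\pi_\theta(z)$ is covered for some $z\in\partial U$.

Now choose $\theta$ at random. No vector is a witness, so by Proposition 1 the state $\pi_\theta(z)$ of a fixed $z$ is accepting with probability at most $2b/Q$. Acceptance depends only on $\alpha_1$, which is independent of $\alpha_2$. By (3), the first event has probability at most
$$\frac{2b}{Q}\sum_{z\in U}\rho_2(z)\le\frac{4bL}{Q}=\frac4{b^2}.$$

For $z\in\partial U$, the probability that $\pi_\theta(z)$ is covered equals $\rho_1(z)\rho_2(z)\rho_3(z)\le\eta^3$. The second event therefore has probability at most
$$\eta^3+12bL\eta^2=Q^{-3/2}+\frac{12}{b^2}.$$
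The two bounds sum to at most $17/b^2\le1/b$. ∎

The proof places no restriction on the length of the walk or on the directions in which it uses edges. This is what makes the tests usable in an undirected graph.

## 3 Reduction to the stochastic Steiner tree problem

Throughout this section, let
$$B=b^3Q^7,\qquad R=Q/b^7.$$
Both numbers are integers. Since $d\varepsilon\ge2$, we have $(9d+2)(1/9-\varepsilon)\le d-9$. Hence
$$n\le b^2Q^9\quad\Longrightarrow\quad n^{1/9-\varepsilon}\le b^{d-9}=R/b^2. \tag{4}$$

### 3.1 Replacing records by edges

A *switch* is a tuple
$$(\ell,\alpha,i,\xi,j,s)\in[3]\times\mathbb F^2\times[D]\times\{0,1\}\times[m]\times S.$$
It *belongs* to the record $(\ell,\alpha,s_\ell)$. Its weight $w$ is $Q$ if $\ell=1$, and $1$ otherwise. The set $\Omega$ of all switches has size
$$|\Omega|=6DmQ^9. \tag{5}$$

A *box* consists of all switches with given values of $\ell,\alpha,i,\xi,j$ and $s_\ell$. It contains $Q^4$ switches if $\ell=1$, and $Q^5$ otherwise. Thus every box has weight $Q^5$. The switches belonging to one record form $2Dm$ boxes.

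A *scenario* is a pair $k=(\theta,\sigma)$, where $\theta$ is a test and $\sigma=(\sigma_1,\dots,\sigma_m)\in S^m$. There are $|K|=Q^{6+7m}$ scenarios, all of equal probability. Let $\sigma_j^{(\ell)}$ denote $\sigma_j$ with its $\ell$-th component replaced by zero.

For each scenario we build a network $N^k$ from $G_\theta$. Consider an edge $(s,i)$ with ends $s^0=s$ and $s^1=s+\pi_\theta(g_i)$. Replace it by a path, called its *strand*, whose $6m$ edges are the switches
$$\big(\ell,\ \alpha_\ell,\ i,\ \xi,\ j,\ s^\xi+\sigma_j^{(\ell)}\big),\qquad \ell\in[3],\ \xi\in\{0,1\},\ j\in[m], \tag{6}$$
in lexicographic order of $(\ell,\xi,j)$. The *source* of $N^k$ is the state $0$. Its *sink* is obtained by identifying all accepting states.

For fixed $k$, a switch in (6) determines $i$, $\xi$ and $s^\xi$, and hence also $s$. Therefore no switch occurs twice in $N^k$. We say that $F\subseteq\Omega$ *serves* $k$ if it contains a source–sink path of $N^k$.

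**Theorem 2**

1. *If $\Gamma$ is 3-colorable, then some $F\subseteq\Omega$ with $w(F)\le B$ serves every scenario by a path of at most $D$ strands.*
2. *Otherwise, every $F\subseteq\Omega$ with $w(F)\le RB$ serves at most a fraction $2/b$ of the scenarios.*

*Proof* For the first claim, take the records of Proposition 2, and let $F$ consist of all switches belonging to them. Then
$$w(F)\le6bQ^2\cdot2Dm\cdot Q^5\le12mb^2Q^7\le B.$$
The shift in (6) leaves the $\ell$-th component unchanged. Thus $F$ contains the strand of every edge whose two ends are covered, and the claim follows.

For the second claim, let $\Lambda$ consist of the records that have a box of which $F$ contains more than a fraction $1/b$. Each such record accounts for weight more than $Q^5/b$, and different records have disjoint sets of switches. Hence
$$|\Lambda|\le RB\cdot b/Q^5=Q^3/b^3.$$
By Theorem 1, $\Lambda$ passes at most a fraction $1/b$ of the tests.

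Fix a test $\theta$ that $\Lambda$ does not pass, and choose $\sigma$ at random. Consider an edge $(s,i)$ with an uncovered end $s^\xi$. Pick $\ell$ with $(\ell,\alpha_\ell,s^\xi_\ell)\notin\Lambda$. The $m$ switches in (6) with these values of $\ell$ and $\xi$ are independent, and each is uniform in a box of that record. So $F$ contains the whole strand with probability at most $b^{-m}$.

The graph $G_\theta$ has $DQ^7\le b^{7d+1}$ edges, and $m=7d+2$. With probability at least $1-1/b$, every strand contained in $F$ therefore has two covered ends. A source–sink path consists of whole strands, so in this event such a path in $F$ would show that $\Lambda$ passes $\theta$. Hence $F$ serves $(\theta,\sigma)$ with probability at most $1/b$. Adding the fraction of passed tests proves the claim. ∎

### 3.2 Bounded degree and fixed terminals

We use the *Beneš network* [1,12]. For $\nu\ge1$, it is a simple graph with $(2\nu+1)2^\nu$ nodes. It has $2^\nu$ inputs and $2^\nu$ outputs, all of degree two, and its other nodes have degree four. Every bijection from inputs to outputs can be realized by node-disjoint paths, which can be found in polynomial time.

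**Theorem 3** *For every fixed $\varepsilon\in(0,1/9)$, it is NP-hard to approximate the optimal value of the SSTP within $n^{1/9-\varepsilon}$. This holds even if $G$ has maximum degree four, there are $n^{O(1/\varepsilon)}$ equally likely scenarios with the same terminal set $\{r,t\}$, and all costs lie in $\{0,\dots,n\}$.*

*Proof* Take the smallest Beneš network with at least $2|\Omega|+2$ inputs. Name two of the inputs $r$ and $t$. Add each switch as an edge between two further inputs of its own. Finally, join the outputs by a path. The resulting graph $G$ has maximum degree four. By (5), it has $O(bQ^9\log b)$ nodes, with a constant depending only on $d$. Thus
$$Q^9\le n\le b^2Q^9. \tag{7}$$

For each scenario $k$, partition the inputs as follows. Match the two ends of every switch of $N^k$ with its two ends in $G$. Each node of $N^k$ then defines a class, consisting of the switch ends incident to it. Add $r$ to the class of the source and $t$ to the class of the sink. Every remaining input forms a class by itself.

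Route the inputs along node-disjoint paths so that each class reaches consecutive outputs. Call an edge *free* in scenario $k$ if it lies on one of these paths or joins two outputs of the same class. Two inputs are connected by free edges exactly when they lie in the same class. It follows that a set $F\subseteq\Omega$ together with the free edges connects $r$ to $t$ exactly when $F$ serves $k$.

Define
$$c^0_e=\begin{cases}w_e&\text{if }e\in\Omega,\\2RB&\text{otherwise,}\end{cases}
\qquad
c^k_e=\begin{cases}0&\text{if }e\text{ is free in }k,\\2RB&\text{otherwise.}\end{cases}$$
The instance is constructed in polynomial time. By (7), all costs are at most $n$, and $|K|\le n^{m+1}$.

If $\Gamma$ is 3-colorable, Theorem 2 gives $\mathrm{OPT}\le B$.

Otherwise, suppose that some solution costs at most $RB$. Its first stage is then a set of switches of weight at most $RB$. By Theorem 2, at least a fraction $1-2/b>1/2$ of the scenarios must buy an edge that is not free. The expected second-stage cost exceeds $RB$, a contradiction. Hence $\mathrm{OPT}>RB$, and (4) completes the proof. ∎

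### 3.3 Prices that never fall

The preceding instances contain edges that are expensive in the first stage and free in the second. Models of inflation exclude this. Without it, a connection that is cheap in one scenario can also be bought in the first stage and used as a shortcut in others. The next construction ensures that such purchases affect few scenarios.

**Theorem 4** *For every fixed $\varepsilon\in(0,1/9)$, it is NP-hard to approximate the optimal value of the SSTP within $n^{1/9-\varepsilon}$ on instances with the following properties. There are $n^{O(1/\varepsilon)}$ equally likely scenarios, each with two terminals. All costs lie in $\{1,\dots,n^2\}$. For one integer $1\le\kappa\le n$,*
$$c^k_e\in\{c^0_e,\ \kappa c^0_e\}\qquad\forall e\in E,\ \forall k\in K.$$

*Proof* The graph $G$ has a root $r$ and contains the switches as pairwise disjoint edges. For every key $\alpha$, it also has a node $t_\alpha$ and a *hub* $(\alpha,s)$ for each $s\in S$. By (5),
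$$n=1+2|\Omega|+Q^2(Q^7+1).$$
Since $b$ is odd, $b\ge12m+1$, and so (7) holds for this graph too.

Partition the nodes other than $r$ into *blocks* indexed by pairs $(\ell,\alpha)$. Block $(\ell,\alpha)$ contains the ends of all switches whose first two entries are $\ell$ and $\alpha$. Block $(1,\alpha)$ also contains $t_\alpha$ and the hubs $(\alpha,s)$.

Consider a scenario $k=(\theta,\sigma)$ with $\theta=(\alpha_1,\alpha_2,\alpha_3)$. Set $T^k=\{r,t_{\alpha_1}\}$. The *wires of $k$* are the following edges:

- the edge from $r$ to $(\alpha_1,0)$;
- an edge from $(\alpha_1,s)$ to $t_{\alpha_1}$ for every accepting state $s$;
- for each strand with ends $s^0,s^1$, the $6m+1$ edges that link its switches, in order, into a path from $(\alpha_1,s^0)$ to $(\alpha_1,s^1)$.

The edge set $E$ consists of the switches and the wires of all scenarios, where wires with the same ends are identified.

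Let $V^k$ be the union of the three blocks $(\ell,\alpha_\ell)$. Every wire of $k$ lies inside $V^k$, except the one at $r$. Consider the graph formed by the wires of $k$ and the switches of $N^k$. Contracting its wires yields $N^k$, with $r$ at the source and $t_{\alpha_1}$ at the sink. No other switch touches a wire of $k$.

Set $c^0_e=w_e$ for switches and $c^0_e=B$ for wires. Put $\kappa=2RB$. Let $c^k_e=c^0_e$ if $e$ is a wire of $k$, and $c^k_e=\kappa c^0_e$ otherwise. The stated bounds on the costs, $\kappa$ and $|K|$ follow from (7).

If $\Gamma$ is 3-colorable, buy the set $F$ of Theorem 2 in the first stage. Each scenario then needs at most $(6m+1)D+2\le b^2-1$ of its own wires. Thus $\mathrm{OPT}\le b^2B$.

Otherwise, suppose that some solution costs at most $RB$. Its first stage consists of a set $F$ of switches with $w(F)\le RB$ and at most $R$ wires. These wires touch at most $2R$ blocks. A given block lies in $V^k$ with probability $Q^{-2}$, so the wires touch $V^k$ with probability at most $2R/Q^2\le1/b$. By Theorem 2, at least a fraction $1-3/b$ of the scenarios have both of the following properties:

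- $F$ does not serve $k$;
- no first-stage wire touches $V^k$.

Take such a scenario, and suppose that its second stage contains only wires of $k$. Every available edge with an end in $V^k$ is then a wire of $k$ or a switch of $F$. The only such edge that can leave $V^k$ is the wire at $r$. A path from $t_{\alpha_1}$ to $r$ therefore uses only wires of $k$ and switches of $F$. Contracting the wires shows that $F$ serves $k$, which is false.

Each of these scenarios thus buys an edge at an inflated price, which is at least $\kappa$. The expected second-stage cost is at least $(1-3/b)\,2RB>RB$, a contradiction. Hence $\mathrm{OPT}>RB$. The ratio between the two cases exceeds $R/b^2$, and (4) applies. ∎

## 4 Consequences

### 4.1 The order of the best ratio

For comparison we record an elementary upper bound.

**Proposition 4** *For $n\ge2$, the SSTP has a polynomial-time $n$-approximation.*

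*Proof* For each $\tau\in\{0\}\cup\{c^0_e:e\in E\}$, buy a maximal forest among the edges with $c^0_e\le\tau$. Contract it and complete each scenario with a 2-approximate Steiner tree [18]. Return the cheapest of these solutions.

Let $\tau$ be the largest cost of an edge in an optimal first stage, or zero if that stage is empty. The corresponding forest costs at most $n-1$ times the optimal first stage. It connects the ends of every optimal first-stage edge, so each optimal second stage is a feasible completion. The ratio is at most $\max\{n-1,2\}$. ∎

### 4.2 Formulations and decomposition methods

**Corollary 1** *Fix $\varepsilon\in(0,1/9)$ and one of the instance classes of Theorems 3 and 4.*

1. *Unless P = NP, no lower bound computable in polynomial time is at least $\mathrm{OPT}/n^{1/9-\varepsilon}$ on all instances of the class.*
2. *Unless NP = coNP, no sound system of polynomial-size certificates, checkable in polynomial time, proves such a bound on all instances of the class.*

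*Proof* If $\Gamma$ is not 3-colorable, such a bound exceeds $b^2B$ on the constructed instance, by (4). If $\Gamma$ is 3-colorable, no valid bound does. Computing the bound would decide 3-colorability, and certifying it would certify non-colorability. ∎

The first statement covers all linear and semidefinite relaxations solvable in polynomial time, including those whose constraints depend on the costs or combine several scenarios.

The second covers Benders branch-and-cut. With two terminals, an optimality cut bounds the recourse cost of scenario $k$ from below by $\beta-\sum_e\lambda_ex_e$, where $\lambda\ge0$ and $x$ is the first-stage incidence vector. The cut is valid exactly when $\beta$ is at most the distance between the terminals under the lengths $\min\{c^k_e,\lambda_e\}$. A search tree of polynomial encoding length that uses such cuts and branches on first-stage variables is therefore a checkable certificate. Unless NP = coNP, such trees leave a polynomial gap on some instances, however the cuts and branching variables are chosen.

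*Remark* Theorem 5 of the manuscript of [13] asserts that OPT equals the Lagrangian bound
$$\max_{\lambda\ge0}\Big\{\sum_{e\in E}\min\Big\{0,\ c^0_e-\sum_{k\in K}\lambda^k_e\Big\}+\sum_{k\in K}L^k(\lambda)\Big\}. \tag{8}$$
Here $L^k(\lambda)$ is the minimum cost of connecting $T^k$ under the costs $\min\{p^kc^k_e,\lambda^k_e\}$. With two terminals per scenario, (8) is a linear program of polynomial size, so this equality and Theorem 3 would imply P = NP. The following example shows that the equality does not hold in general.

Join $r$ to $t$ by three internally disjoint paths of three edges each. The middle edges $e_1,e_2,e_3$ have first-stage cost 1, and the outer edges have first-stage cost 2. There are three equally likely scenarios with terminals $\{r,t\}$. In scenario $k$, the outer edges of the two paths $i\ne k$ cost 0, and all other edges cost 6.

A solution of cost less than 2 pays for at most one edge $e_i$, and then scenario $i$ is not connected. Thus $\mathrm{OPT}\ge2$. On the other hand, the first sum in (8) is at most $\frac12\sum_i\big(1-\sum_k\lambda^k_{e_i}\big)$, and $L^k(\lambda)\le\frac12\sum_{i\ne k}\lambda^k_{e_i}$. So (8) is at most $3/2$. Its validity as a lower bound is unaffected.

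### 4.3 Related models

In the undirected *temporal Steiner network problem* [11], one is given weighted edges, a sequence of graphs called frames, and demands $(u,v,k)$. One must buy a minimum-weight edge set that contains, for each demand, a $u$–$v$ path in frame $k$.

**Corollary 2** *For every fixed $\varepsilon\in(0,1/9)$, the following problems are NP-hard to approximate within $n^{1/9-\varepsilon}$:*

1. *the SSTP with the expected second-stage cost replaced by any functional lying between the mean and the maximum of the scenario costs, such as the worst case or the conditional value at risk;*
2. *the undirected temporal Steiner network problem, with the number of frames part of the input.*

*Proof* Use the instances of Theorem 3. In the colorable case, the solution given there has second-stage cost zero in every scenario. In the other case, the lower bound already holds for the mean. This proves the first claim.

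For the second, give the switches their weights and all other edges weight zero. Let frame $k$ consist of the switches and the edges free in $k$, and introduce the demand $(r,t,k)$. A set of switches extends to a feasible solution at no extra cost exactly when it serves all scenarios. Theorem 2 and (4) give the claim. ∎

## 5 Conclusions

With scenario-dependent costs, the best polynomial-time approximation ratio for the SSTP lies between $n^{1/9-\varepsilon}$ and $n$ unless P = NP. Every scenario in the hard instances asks for a single path, so the difficulty lies entirely in choosing a first stage that the scenarios can share. Under the same assumption, no efficiently solvable strengthening of the known formulations can remove it.

The optimal exponent remains open. Our construction also uses graphs that need not be planar and price changes of polynomial size. It therefore does not settle the approximability of planar instances, and it is consistent with the small gaps observed on benchmarks with moderate inflation.
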